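# Parabolic optimal control with a fixed number of switchings: a square-root lower bound for global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the effort needed to compute an $\varepsilon$-optimal binary control of the heat equation when the maximal number $\sigma$ of switchings is fixed. For every square-integrable form function that is not a finite sum of eigenfunctions, we construct a desired state for which branch-and-bound with convex hull relaxations needs $\varepsilon^{-\Omega(\sqrt\sigma)}$ nodes, whatever the branching rule and the Tikhonov parameter. Under the exponential time hypothesis, for efficiently computable data and large $\sigma$, the same bound holds for the worst-case running time of every deterministic algorithm. Conversely, pointwise fixings without a Tikhonov term need only $O(\varepsilon^{-\sqrt\sigma-1/2})$ nodes for all desired states that are $\frac12$-Hölder continuous in time, in two settings: minimum dwell times with a generic time weight in the objective, and nonresonant time windows with a generic form function. In both settings, the best possible worst-case exponent thus has order $\sqrt\sigma$.

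**Keywords.** PDE-constrained optimization, switching time optimization, branch-and-bound, cluster problem, exponential time hypothesis

## 1 Introduction

Binary switches in optimal control are usually treated by rounding a relaxed solution or by optimizing the switching times locally. Buchheim, Grütering, and Meyer [2, 3, 4] instead solve such problems globally in function space. Their branch-and-bound algorithm fixes the switch at single time points and obtains dual bounds from the convex hull of the remaining controls. The gap closes as the fixings become dense [4, Thm. 3.1], but no bound on the size of the tree is given. In their experiments, this size grows quickly with the number $\sigma$ of allowed switchings.

Known hardness results for the feasible set do not explain this growth. Buchheim [1] showed that linear objectives are NP-hard to optimize under general switching point constraints after discretization, whereas bounded variation and dwell time constraints have small extended formulations. In finite dimension, the growth of the tree for $\varepsilon\to0$ is studied as the cluster problem [7, 9, 15]. That theory concerns a given bounding scheme and does not restrict other algorithms.

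In this paper, we ask how small the exponent of $1/\varepsilon$ can be made for fixed $\sigma$. We consider the problem

$$
\tag{P}
\begin{aligned}
\min\quad & J(u)=\tfrac12\int_0^T\omega(t)\,\|y(t)-y_{\rm d}(t)\|_{L^2(\Omega)}^2\,dt+\tfrac\alpha2\,\|u-\tfrac12\|_{L^2(0,T)}^2\\
\text{s.t.}\quad & \partial_ty-\Delta y=u(t)\psi(x)\ \text{ in }\Omega\times(0,T),\qquad y|_{\partial\Omega}=0,\qquad y(0)=0,\\
& u\in D .
\end{aligned}
$$

Here $\Omega$ is a bounded Lipschitz domain, $\psi\in L^2(\Omega)$, $\alpha\ge0$, and $D$ consists of binary controls with at most $\sigma$ switchings. The weight $\omega$ belongs to the set $\mathcal W$ of positive functions in $C^\infty[0,T]$. The problem of [4] has $\omega\equiv1$; its initial state can be absorbed into $y_{\rm d}$. The Tikhonov term is constant on $D$ and only affects the relaxations. We use two assumptions:

**(A1)** $\psi$ is not a finite sum of Dirichlet eigenfunctions.

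**(A2)** $T$ is rational, and $\omega$ as well as the quantities $\rho$ and $\lambda_1$ of Section 2.2 can be evaluated with error $\delta$ in time polynomial in $1/\delta$ and the length of the argument.

The second is needed only for statements about running times. The test data of [4], namely $\Omega=(0,1)$, $T=1$, $\omega\equiv1$, and $\psi(x)=e^x\sin(\pi x)+0.5$, satisfy both.

Our results are as follows.

- Under (A1), every branch-and-bound algorithm with convex hull bounds needs $\Omega(\varepsilon^{-\lfloor\sqrt\sigma/2\rfloor/6})$ nodes for one fixed desired state. This holds for every weight, including $\omega\equiv1$, and for the plain bound on the number of switchings, with or without a sufficiently small dwell time; see Section 4.2.
- For the same constraints and large $\sigma$, under (A1), (A2), and the exponential time hypothesis, every deterministic algorithm has a running time exponent of at least $c\sqrt\sigma$. In particular, no running time of the form $f(\sigma)$ times a fixed polynomial in $1/\varepsilon$ and the input length is possible; see Section 4.3.
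- With $\alpha=0$ and branching by bisection, $O(\varepsilon^{-\sqrt\sigma-1/2})$ nodes suffice for all desired states that are $\frac12$-Hölder continuous in time. We prove this for positive dwell times, $\psi$ satisfying (A1), and generic $\omega$, and also for nonresonant time windows, $\omega\equiv1$, and generic $\psi$. Hence the order $\sqrt\sigma$ in the lower bounds cannot be improved in general; see Section 5.

The square root comes from the Hessian of the objective with respect to the switching points. The desired state determines its diagonal but has no influence on the other entries, and a kernel of dimension $m$ requires $m(m+1)/2$ conditions. This count is Ledermann's bound from factor analysis [11, 14]. The main difficulty is to show that the heat equation attains its order for *every* $\psi$ satisfying (A1), with a positive semidefinite Hessian and in a stable way. We do this in Section 3.

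## 2 Preliminaries

Unless stated otherwise, constants may depend on all fixed data, including $\sigma$. The optimal value of (P) is denoted by $J^*$.

### 2.1 Switching constraints

For $s\ge0$, let $P_{n,s}:=\{t\in[0,T]^n: t_{i+1}-t_i\ge s\text{ for all }i<n\}$. For $t\in P_{n,0}$ and $P\subseteq P_{n,0}$, set

$$u_t:=\sum_{i=1}^n(-1)^{i+1}\chi_{[t_i,T)},\qquad D(P):=\{u_t:t\in P\}.$$

As in the experiments of [4], the switch is thus off before time zero. We consider three types of constraints:

- The set $D(\sigma):=D(P_{\sigma,0})$ only bounds the number of switchings.
- The set $D(\sigma,s):=\bigcup_{n\le\sigma}D(P_{n,s})$ additionally imposes a minimum dwell time $s>0$.
- *Time windows* are sets $D(P)$ with $P=\prod_{i=1}^\sigma[a_i,b_i]$ and rational $0<a_1<b_1<\dots<a_\sigma<b_\sigma<T$. They are *nonresonant* if, for each $t\in P$, the differences $t_j-t_i$, $i<j$, are pairwise distinct.

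### 2.2 Solution mapping

We write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega\times(0,T))$ with weight $\omega$. Let $\lambda_1<\lambda_2<\cdots$ be the Dirichlet eigenvalues in whose eigenspaces $\psi$ has a nonzero component, and let $\psi_l>0$ be the norms of these components. Under (A1), we have $\lambda_l\to\infty$. Fix an eigenfunction $\varphi$ for $\lambda_1$ with $(\psi,\varphi)=1$, and define the continuous, decreasing function

$$\rho(x):=(\psi,e^{x\Delta}\psi)=\sum_l\psi_l^2e^{-\lambda_lx},\qquad x\ge0.$$

The state is $Su=\int_0^Tu(t)\gamma(t)\,dt$, where $\gamma(t)$ is the function $\tau\mapsto\chi_{\{\tau>t\}}e^{(\tau-t)\Delta}\psi$. The curve $\gamma$ is continuous, so that $\|Su\|\le C\|u\|_{L^1(0,T)}$. Its values at distinct points of $[0,T)$ are linearly independent, because their supports start at different times.

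The symmetric kernel $k(t,t'):=\langle\gamma(t),\gamma(t')\rangle$ satisfies, for $t\le t'$,

$$
k(t,t')=\int_{t'}^T\omega(\tau)\rho(2\tau-t-t')\,d\tau=\frac12\int_{t'-t}^{2T-t-t'}\omega\Big(\frac{x+t+t'}2\Big)\rho(x)\,dx \tag{1}
$$

and

$$
k(t,t')=\sum_l\psi_l^2e^{\lambda_lt}g_l(t'),\qquad g_l(t'):=e^{-\lambda_lt'}\int_0^{T-t'}\omega(t'+x)e^{-2\lambda_lx}\,dx. \tag{2}
$$

By (2), the kernel is smooth for $t<t'<T$ and extends analytically in $t$ to $(-\infty,t')$. By (1), it is $C^1$ on the closed triangle $t\le t'$. For fixed $\tau\in(0,T)$ and $i,j$, (1) also gives

$$
k(\tau+iw,\tau+jw)=k(\tau,\tau)+w\kappa(\tau)(i+j)-\tfrac w2\,\omega(\tau)\rho(0)\,|i-j|+o(w) \tag{3}
$$

as $w\searrow0$, with some $\kappa(\tau)\in\mathbb R$.

### 2.3 The objective as a function of the switching points

Set $F(t):=J(u_t)$ and $F_0(t):=\frac12\|Su_t\|^2$. The function $\Gamma(x):=\int_0^xe^{\tau\Delta}\psi\,d\tau$ is smooth for $x>0$, and

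$$\langle S\chi_{[t,T)},S\chi_{[t',T)}\rangle=\int_0^{T-t'}\omega(t'+x)\,\big(\Gamma(x+t'-t),\Gamma(x)\big)\,dx\qquad(t\le t').$$

Hence $F_0$ is smooth in the interior of $P_{n,0}$. Let $Y_R$ be the ball of radius $R$ in $C^{1/2}([0,T];L^2(\Omega))$.

**Lemma 2.1.** *For $y_{\rm d}\in Y_R$, the functions $F$ are $C^2$ on $P_{n,0}$ with uniformly bounded and equicontinuous Hessians, and*

$$\partial_i\partial_jF(t)=(-1)^{i+j}k(t_i,t_j)\qquad\text{for }i\ne j. \tag{4}$$

*Proof.* With $p(t):=\langle\gamma(t),y_{\rm d}\rangle$, we have

$$\partial_iF(t)=(-1)^i\Big(\int_0^Tu_t(\tau)k(t_i,\tau)\,d\tau-p(t_i)\Big).$$

This gives (4). The integral is $C^1$ in $t$ and does not depend on $y_{\rm d}$. For $f:=\omega y_{\rm d}$, the usual formula for analytic semigroups with Hölder continuous data yields

$$p'(t)=-\big(e^{(T-t)\Delta}\psi,f(t)\big)-\int_0^{T-t}\big(\Delta e^{x\Delta}\psi,\,f(t+x)-f(t)\big)\,dx.$$

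Since $\|\Delta e^{x\Delta}\psi\|_{L^2(\Omega)}\le C/x$, the integrand is bounded by $Cx^{-1/2}$. It changes by at most $C|t-t'|^{1/2}/x$ when $t$ is replaced by $t'$. The functions $p'$ are therefore uniformly bounded and equicontinuous. ∎

The desired state can add an essentially arbitrary separable term to $F_0$. Let $G\in C^2[0,T]$ vanish near $T$, and choose

$$y_{\rm d}(t,x)=\eta(t)\varphi(x),\qquad \eta:=(G''-\lambda_1G')/\omega. \tag{5}$$

Then $p(t)=\int_t^T(G''-\lambda_1G')(\tau)\,e^{-\lambda_1(\tau-t)}\,d\tau=-G'(t)$, and consequently

$$F(t)=F_0(t)+\sum_i(-1)^iG(t_i)+\text{const}. \tag{6}$$

## 3 Degenerate switching patterns

In Sections 3 and 4, we assume (A1), fix any $\omega\in\mathcal W$ and $\sigma\ge4$, and set $m:=\lfloor\sqrt\sigma/2\rfloor$. By (4) and (6), the Hessians that we can produce are, up to signs, the matrices

$$H(t,d):=\big(k(t_i,t_j)\big)_{i,j=1}^\sigma+\operatorname{Diag}(d),\qquad d\in\mathbb R^\sigma.$$

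We want such a matrix to be positive semidefinite with an $m$-dimensional kernel. To this end, we arrange the switching points in $m$ short clusters of at least $4m$ points. Each cluster contributes one kernel vector, which is close to a high-order difference stencil. Small corrections of lower order then cancel the interactions between the clusters exactly.

### 3.1 A single cluster

Let $\delta^j$ be the stencil of the $j$-th forward difference, i.e., $\delta^j_i=(-1)^{j-i}\binom ji$ for $0\le i\le j$, extended by zeros. For $q\ge2$, define

$$B:=\big(-\tfrac12|i-j|\big)_{i,j=0}^q,\qquad E:=\operatorname{Diag}\Big(\frac{i(q-i)}{q(q-1)}\Big)_{i=0}^q .$$

**Lemma 3.1.** *We have $(B-E)\delta^q=0$. If $\sum_ix_i=0$ and $x$ is not a multiple of $\delta^q$, then $x^\top(B-E)x>0$.*

*Proof.* For $x$ with $\sum_ix_i=0$, put $X_i:=x_0+\dots+x_i$. The vector $x=(-1)^q\delta^q$ has $X_i=(-1)^i\binom{q-1}i$. As it annihilates affine functions,

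$$(Bx)_i=-\sum_{j<i}(i-j)x_j=-\sum_{j<i}X_j=(-1)^i\binom{q-2}{i-1}=(Ex)_i .$$

For general $x$ with sum zero, we have $x^\top Bx=\sum_{i=0}^{q-1}X_i^2$. Substituting $x_i=X_i-X_{i-1}$ and comparing coefficients gives

$$x^\top(B-E)x=\frac1{q(q-1)}\sum_{i=1}^{q-1}\big(iX_i+(q-i)X_{i-1}\big)^2 .$$

If this vanishes, then $X_0$ determines $x$. The zeros thus form the line spanned by $\delta^q$. ∎

### 3.2 Decoupling of the clusters

Seen from a distance, a short cluster acts as a linear combination of derivatives at one point. We first solve the decoupling problem in this limit. Let $r:=4m-2$. For points $0<\tau_1<\dots<\tau_m<T$ and $a\ne b$, set

$$\mathcal K_{ab}:=\big(\partial_1^i\partial_2^jk(\tau_a,\tau_b)\big)_{i,j=0}^{r-1}.$$

With $e_0$ denoting the first unit vector, define

$$U_a:=\{\mu_a\in\mathbb R^r:\mu_a^\top\mathcal K_{ac}e_0=0\ \text{ for all }c\ne a\},\qquad U:=U_1\times\dots\times U_m,$$

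and let $\Phi\colon U\to\mathbb R^{m(m-1)/2}$ have the components $\Phi_{ab}(\mu):=\mu_a^\top\mathcal K_{ab}\mu_b$ for $a<b$.

**Lemma 3.2.** *For suitable $\tau_1,\dots,\tau_m$, there is $\bar\mu\in U$ such that $\Phi(\bar\mu)=0$ and $\Phi'(\bar\mu)$ is surjective.*

*Proof.* We first make all $\mathcal K_{ab}$ invertible. Fix $t'\in(0,T)$. The integral in the definition of $g_l$ equals $(\omega(t')+o(1))/(2\lambda_l)$ for $l\to\infty$, and each of its derivatives in $t'$ is $O(1/\lambda_l)$. Hence

$$g_l^{(j)}(t')=(-\lambda_l)^je^{-\lambda_lt'}\,\frac{\omega(t')+o(1)}{2\lambda_l}.$$

Suppose that $\sum_{j<r}\nu_j\partial_2^jk(\cdot,t')=0$ on $(0,t')$. By (2) and the uniqueness of Dirichlet series, $\sum_j\nu_jg_l^{(j)}(t')=0$ for all $l$. Letting $l\to\infty$, which (A1) permits, we obtain $\nu=0$.

These $r$ analytic functions are thus linearly independent, so their Wronskian has only isolated zeros. It follows that $\det(\partial_1^i\partial_2^jk(t,t'))\ne0$ on an open dense set of pairs $t<t'$. We choose the points such that all pairs $(\tau_a,\tau_b)$, $a<b$, belong to this set.

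Next, we choose $\bar\mu_m,\dots,\bar\mu_2$ in this order. At stage $b$, consider for $a\le b$ the spaces

$$Z_a:=\operatorname{span}\big(\{\mathcal K_{ac}e_0:c\ne a\}\cup\{\mathcal K_{ac}\bar\mu_c:c>b\}\big).$$

They have dimension at most $2m-3$, so that $\dim Z_b^\perp\ge2m+1$. For $a<b$, the invertible matrix $\mathcal K_{ab}$ therefore does not map $Z_b^\perp$ into $Z_a$. Since a real vector space is not a finite union of proper subspaces, there is $\bar\mu_b\in Z_b^\perp$ with $\mathcal K_{ab}\bar\mu_b\notin Z_a$ for all $a<b$. Finally, set $\bar\mu_1:=0$. Then $\bar\mu\in U$ and $\Phi(\bar\mu)=0$.

For each $a$, the vectors $\mathcal K_{ab}\bar\mu_b$, $b>a$, are linearly independent modulo $U_a^\perp$. The derivative of $(\Phi_{ab})_{b>a}$ with respect to $\mu_a\in U_a$ is thus surjective. These components do not depend on $\mu_1,\dots,\mu_{a-1}$, so $\Phi'(\bar\mu)$ is block triangular and surjective. ∎

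For an index set $I$ with complement $I'$, we denote the Schur complement of $H=H(t,d)$ by

$$\Sigma(t,d):=H_{II}-H_{II'}H_{I'I'}^{-1}H_{I'I}.$$

If $H_{I'I'}$ is positive definite, then $\xi^\top\Sigma\xi=\min\{x^\top Hx:x_I=\xi\}$. The last property in the next theorem is a transversality condition of the kind that Colin de Verdière [5] used to stabilize multiple eigenvalues.

**Theorem 3.3.** *There are an interior point $\bar t$ of $P_{\sigma,0}$, a vector $\bar d$, and an index set $I$ with $|I|=m$ such that*

1. *$H(\bar t,\bar d)_{I'I'}$ is positive definite,*
2. *$\Sigma(\bar t,\bar d)=0$, and*
3. *$\partial_d\Sigma(\bar t,\bar d)$ maps onto the symmetric $m\times m$ matrices.*

*The point $\bar t$ can be chosen rational and with pairwise distinct differences $\bar t_j-\bar t_i$, $i<j$.*

*Proof.* Since $\sigma\ge m(r+2)$, there are integers $q_a\ge r+1$ with $\sum_a(q_a+1)=\sigma$. Take $\tau_a$ and $\bar\mu$ from Lemma 3.2. For small $w>0$, let $t$ consist of the clusters

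$$\tau_a+iw,\qquad i=0,\dots,q_a,\quad a=1,\dots,m,$$

and let $I$ contain the first index of each cluster. All estimates below refer to $w\searrow0$ and are uniform for $\mu$ in a fixed ball around $\bar\mu$ in $U$.

*Choice of the diagonal.* Define vectors in $\mathbb R^{q_a+1}$ by

$$v^a:=\delta^{q_a}+\sum_{j=0}^{r-1}w^{r-j}\mu_{a,j}\,\delta^j=\delta^{q_a}+O(w).$$

For every smooth function $f$, they satisfy

$$\sum_iv^a_if(\tau_a+iw)=w^r\Big(\sum_{j<r}\mu_{a,j}f^{(j)}(\tau_a)+O(w)\Big). \tag{7}$$

Let $K^{ab}$ be the block of $(k(t_i,t_j))$ belonging to the clusters $a$ and $b$, and put $c_a:=\omega(\tau_a)\rho(0)>0$. By (3) and Taylor expansion, there are numbers $\kappa_{ab}$ with

$$K^{ab}_{ij}=k(\tau_a,\tau_b)+w(\kappa_{ab}\,i+\kappa_{ba}\,j)+\chi_{\{a=b\}}\,wc_aB_{ij}+o(w). \tag{8}$$

We have $\sum_iv_i^a=O(w^2)$ and $\sum_i i\,v_i^a=O(w)$. Lemma 3.1 thus yields $K^{aa}v^a=wc_aE\delta^{q_a}+o(w)$. We define $d=d(\mu)$ on cluster $a$ by

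$$d^a_i:=-\frac{(K^{aa}v^a)_i}{v^a_i}=-wc_aE_{ii}+o(w).$$

Then the $a$-th diagonal block of $H=H(t,d(\mu))$ annihilates $v^a$. Moreover, $\partial_\mu v^a=O(w)$ implies $\partial_\mu H=O(w)$.

*Positive definiteness.* Let $x=(x^1,\dots,x^m)$ satisfy $x_I=0$, and set $z_a:=\sum_ix_i^a$. By (8),

$$x^\top Hx=\sum_{a,b}k(\tau_a,\tau_b)z_az_b+w\sum_ac_a(x^a)^\top(B-E)x^a+O(w|z||x|)+o(w)|x|^2 .$$

The first sum is at least $c|z|^2$, as the $\gamma(\tau_a)$ are linearly independent. By Lemma 3.1 and $\delta_0^{q_a}\ne0$, the second sum is positive definite on $\{x_I=0,\ z=0\}$. Adding a sufficiently large fixed multiple of $|z|^2$ therefore makes it positive definite on $\{x_I=0\}$. The third term is bounded by $\frac c2|z|^2+O(w^2)|x|^2$. Altogether, $x^\top Hx\ge c'w|x|^2$ for small $w$. This proves the first property, as well as

$$H_{I'I'}^{-1}=O(w^{-1}),\qquad \partial_\mu\big(H_{I'I'}^{-1}\big)=O(w^{-1}). \tag{9}$$

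*The Schur complement.* Let $V\in\mathbb R^{\sigma\times m}$ have the columns $v^a$, extended by zero outside their clusters. Its submatrix $V_I$ is diagonal and invertible. Minimizing $(V\xi+x)^\top H(V\xi+x)$ over all $x$ with $x_I=0$ gives

$$V_I\Sigma V_I=V^\top HV-W^\top H_{I'I'}^{-1}W,\qquad W:=(HV)_{I'} .$$

Column $a$ of $HV$ vanishes on cluster $a$ and equals $K^{ca}v^a$ on each cluster $c\ne a$. By (7), its entries there are $w^r(\mu_a^\top\mathcal K_{ac}e_0+O(w))$. Since $\mu_a\in U_a$, we obtain $W=O(w^{r+1})$. Applying (7) in both variables yields

$$(V^\top HV)_{ab}=(v^a)^\top K^{ab}v^b=w^{2r}\big(\Phi_{ab}(\mu)+O(w)\big)\qquad(a<b).$$

These entries and those of $W$ are polynomials of degree at most two in $\mu\in U$, so the same estimates hold for their derivatives. Together with (9), we arrive at

$$w^{-2r}(V_I\Sigma V_I)_{ab}=\Phi_{ab}+O(w)\quad\text{in } C^1\qquad(a<b).$$

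Fix a sufficiently small $w$. By Lemma 3.2 and the inverse function theorem, the left-hand side has a zero $\mu$ at which its derivative is surjective. At $d(\mu)$, the off-diagonal part of $\Sigma$ therefore vanishes and has a surjective derivative with respect to $d$. Changing $d_I$ adds the same amounts to the diagonal of $\Sigma$, and it affects neither the other entries of $\Sigma$ nor $H_{I'I'}$. Adjusting $d_I$ thus yields all three properties.

By the implicit function theorem, the properties persist, with a modified $\bar d$, under small changes of the entries $k(t_i,t_j)$. The suitable points $\bar t$ hence form an open set, which proves the last claim. ∎

## 4 Lower bounds

We fix $\bar t$, $\bar d$, and $I$ as in Theorem 3.3. The results of this section hold for every set $D$ such that

$$D\subseteq D(\sigma)\quad\text{and}\quad u_t\in D\ \text{ for all } t \text{ in a neighborhood of }\bar t. \tag{D}$$

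This covers $D(\sigma)$, the sets $D(\sigma,s)$ with $s<\min_i(\bar t_{i+1}-\bar t_i)$, and all sufficiently small time windows around $\bar t$, which are nonresonant. We use the coordinates $x_i:=(-1)^i(t_i-\bar t_i)$, in which the signs in (4) disappear.

### 4.1 Construction of desired states

The next lemma turns a prescribed Hessian into a global estimate.

**Lemma 4.1.** *There is a constant $C$ with the following property. For each $d$ with $|d-\bar d|\le1$, there is a function $G_d$ with $\|G_d\|_{C^{2,1}}\le C$ such that the desired state (5) yields*

$$|x|^3\le F(t)-F(\bar t)-\tfrac12x^\top H(\bar t,d)\,x\le C|x|^3\qquad\text{for all }t\in P_{\sigma,0}.$$

*Proof.* Choose a rational $r_0>0$ such that the intervals $[\bar t_i-r_0,\bar t_i+r_0]$ are disjoint and contained in $(0,T)$. Let $\zeta_i$ be a rational $C^{2,1}$ spline supported in the $i$-th interval and equal to one near $\bar t_i$. Set

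$$G^0(\tau):=\sum_i\zeta_i(\tau)\big(p_i(\tau-\bar t_i)+p_i'(\tau-\bar t_i)^2\big).$$

By (4), the coefficients $p_i,p_i'$ can be chosen such that $F_0(t)+\sum_i(-1)^iG^0(t_i)$ has gradient zero and Hessian $H(\bar t,d)$ at $x=0$. This function is bounded, and it is smooth near $\bar t$. Its second-order Taylor remainder is thus at most $C|x|^3$ in modulus on all of $P_{\sigma,0}$, uniformly in $d$.

Next, define

$$G^1(\tau):=\sum_i(-1)^{i+1}\big(1-|\tau-\bar t_i|^3/r_0^3\big)_+^3 .$$

The function $\sigma+\sum_i(-1)^iG^1(t_i)$ is nonnegative. It vanishes only if each $t_i$ equals some $\bar t_j$ with $j\equiv i \pmod 2$. In that case consecutive entries of $t$ are distinct, which forces $t=\bar t$. Near $\bar t$, the function lies between two positive multiples of $|x|^3$, and by compactness this holds on all of $P_{\sigma,0}$. In view of (6), we can take $G_d:=G^0+\Lambda G^1$ with a sufficiently large integer $\Lambda$. ∎

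### 4.2 Branch-and-bound algorithms

An *$\varepsilon$-certificate* is a cover of $D$ by subsets $D_1,\dots,D_M$ such that $J\ge J^*-\varepsilon$ on each $\operatorname{conv}(D_j)$. When a branch-and-bound algorithm terminates with tolerance $\varepsilon$, its leaves form such a certificate, provided that its dual bounds are valid for the convex hulls. This is the case for the relaxation (SPC) of [4] and all its outer approximations. We make no assumption on the branching. The midpoint argument below is a standard tool for bounding tree sizes; compare [6].

**Theorem 4.2.** *Assume (A1) and (D). There is a desired state, Lipschitz continuous in time, such that every $\varepsilon$-certificate has $\Omega(\varepsilon^{-\lfloor\sqrt\sigma/2\rfloor/6})$ members as $\varepsilon\to0$, uniformly in $\alpha\ge0$.*

*Proof.* Apply Lemma 4.1 with $d=\bar d$. By Theorem 3.3, the matrix $H(\bar t,\bar d)$ is positive semidefinite with a kernel of dimension $m$. Hence $u_{\bar t}$ is optimal, and all kernel vectors with $|x|\le c\varepsilon^{1/3}$ give $\varepsilon$-optimal controls.

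Suppose that two $\varepsilon$-optimal controls $u,u'$ belong to the same $D_j$. Then

$$J^*-\varepsilon\le J\Big(\frac{u+u'}2\Big)\le J^*+\varepsilon-\frac18\|S(u-u')\|^2-\frac\alpha8\|u-u'\|_{L^2(0,T)}^2. \tag{10}$$

The map $t\mapsto Su_t$ is $C^1$, and its partial derivatives $\pm\gamma(\bar t_i)$ at $\bar t$ are linearly independent. Thus $\|S(u_t-u_{t'})\|\ge c|t-t'|$ near $\bar t$, and (10) implies $|t-t'|\le C\varepsilon^{1/2}$. An $m$-dimensional ball of radius $c\varepsilon^{1/3}$ contains $\Omega(\varepsilon^{-m/6})$ points with larger mutual distances. ∎

For fixed $\alpha>0$, (10) even gives $|t-t'|\le C\varepsilon$. All points within distance $c\varepsilon^{1/2}$ of $\bar t$ are $\varepsilon$-optimal, so $\Omega(\varepsilon^{-\sigma/2})$ leaves are needed. This is the classical cluster effect of first-order bounds [7, 15]. An exponent of order $\sqrt\sigma$ is therefore out of reach for any fixed positive Tikhonov parameter.

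### 4.3 Arbitrary algorithms

We now use the third property in Theorem 3.3. It allows us to place any small positive semidefinite form on the $m$ degenerate directions.

In the computational problem, $\Omega$, $\psi$, $\omega$, $T$, and $D$ are fixed. The input consists of $\varepsilon$ and of the rational values of a continuous, piecewise linear function $\eta$ on an equidistant grid, and we denote its length by $\ell$. The task is to return the switching points of an $\varepsilon$-optimal control for $y_{\rm d}=\eta\varphi$.

By the sparsification lemma [8], the exponential time hypothesis (ETH) implies that, for some $\delta>0$, no deterministic algorithm decides satisfiability of 3-CNF formulas with $n$ clauses in time $O(2^{\delta n})$. We reduce from the following intermediate problem.

**LIST($m$).** Given $N\in\mathbb N$, a matrix $A\in\mathbb Z^{m\times m}$ with entries in $[-N,N]$, and sets $X_1,\dots,X_m\subseteq\{0,\dots,N\}$, decide whether $A\xi=0$ for some $\xi\in X_1\times\dots\times X_m$.

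**Lemma 4.3.** *Under ETH, there is $c_0>0$ such that, for every sufficiently large $m$, LIST($m$) cannot be decided in time $O(N^{c_0m})$.*

*Proof.* See Appendix A. ∎

**Theorem 4.4.** *Assume ETH, (A1), and (A2). There are $c>0$ and $\sigma_0$ such that, for every $\sigma\ge\sigma_0$ and every $D$ satisfying (D), no deterministic algorithm computes an $\varepsilon$-optimal control in time*

$$O\big((\ell+1/\varepsilon)^{c\sqrt\sigma}\big).$$

*This remains true if the inputs are restricted to $y_{\rm d}\in Y_R$, for a suitable $R$ depending only on the fixed data.*

*Proof.* Consider an instance of LIST($m$), with the variables indexed by $I$. We may assume that $N$ is large. Set

$$\Theta:=N^{-3}A^\top A,\qquad h:=N^{-12},\qquad\varepsilon:=(hN)^3=N^{-33}.$$

Since $\Theta=O(1/N)$, Theorem 3.3 provides $d$ close to $\bar d$ with $\Sigma(\bar t,d)=\Theta$. For $H:=H(\bar t,d)$, we then have

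$$x^\top Hx\ge N^{-3}|Ax_I|^2, \tag{11}$$

and every $x_I$ has an extension $x$ with equality and $|x|\le C|x_I|$.

*Encoding of the lists.* For $i\in I$, define

$$\beta_i(z):=\sum_{\xi\in X_i}\big(1-4(z-\xi)^2\big)_+^3 .$$

These functions are uniformly bounded in $C^{2,1}$, take values in $[0,1]$, equal one on $X_i$, and satisfy

$$1-\beta_i(z)\ge\min\{1,\,4\operatorname{dist}(z,X_i)^2\}. \tag{12}$$

We use the desired state (5) belonging to

$$G(\tau):=G_d(\tau)-h^{5/2}\sum_{i\in I}(-1)^i\beta_i\big((-1)^i(\tau-\bar t_i)/h\big).$$

Due to the factor $h^{5/2}$, the function $\eta$ is bounded in $C^{1/2}$ independently of the instance.

The $i$-th added term is supported within distance $h(N+1)<r_0$ of $\bar t_i$. After subtracting a constant from $F$, Lemma 4.1 and (6) therefore give, for $|x|_\infty\le r_0$,

$$0\le F(t)-\tfrac12x^\top Hx-h^{5/2}\sum_{i\in I}\big(1-\beta_i(x_i/h)\big)\le C|x|^3. \tag{13}$$

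All other $t\in P_{\sigma,0}$ satisfy $F(t)\ge r_0^3-\sigma h^{5/2}$.

*Correctness.* Suppose that the instance has a solution $\xi$. Extend $x_I=h\xi$ such that equality holds in (11). The resulting control is feasible by (D), and (13) shows that its value is at most $C\varepsilon$.

Every $2\varepsilon$-optimal control thus has a value $O(\varepsilon)$, and in particular $|x|_\infty\le r_0$. By (11)–(13), its vector $z:=x_I/h$ satisfies

$$|Az|\le CN^{-3},\qquad\operatorname{dist}(z_i,X_i)\le CN^{-3/2}\quad(i\in I).$$

Rounding $z$ to the nearest integer vector gives $\xi'\in\prod_iX_i$ with $|A\xi'|\le CN^{-1/2}<1$, so that $A\xi'=0$. We can therefore decide the instance by rounding any $2\varepsilon$-optimal control and testing the result.

*Running time.* Replace $\eta$ by its piecewise linear interpolant on a grid with $\varepsilon^{-4}$ cells, with nodal values computed up to an error $\varepsilon^2$. The $C^{1/2}$ norm remains bounded, and the objective changes by $O(\varepsilon^2)$ uniformly on $D$. An $\varepsilon$-optimal control for this input is hence $2\varepsilon$-optimal for the exact one. Moreover, $\ell+1/\varepsilon=O(N^{133})$.

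To compute the nodal values, we need $\omega$, $\lambda_1$, the entries $k(\bar t_i,\bar t_j)$, the first two derivatives of $F_0$ at $\bar t$, and $d$, all with accuracy $N^{-O(1)}$. The first two are provided by (A2). Values of $k$ follow from (1) by Riemann sums, values of $F_0$ are sums of double integrals of $k$, and the derivatives are obtained from difference quotients.

To compute $d$, choose $m(m+1)/2$ of its coordinates with respect to which $\partial_d\Sigma(\bar t,\bar d)$ is invertible, and fix the others at rational numbers close to those of $\bar d$. For all small $\Theta$, the simplified Newton iteration with a fixed rational approximation of the inverse is a contraction on a fixed ball. Hence $O(\log N)$ steps suffice.

All remaining ingredients are finitely many rational numbers that do not depend on the instance. The reduction thus takes time $O(N^{C_0})$, where $C_0$ depends only on the degree of the polynomial in (A2).

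An algorithm as in the statement would decide LIST($m$) in time $O(N^{C_0}+N^{133c\sqrt\sigma})$. Since $m\ge\sqrt\sigma/4$, this contradicts Lemma 4.3 for $c:=c_0/532$ and large $\sigma$. ∎

## 5 Sharpness of the lower bounds

We finally show that pointwise fixings attain an exponent of order $\sqrt\sigma$ once the Tikhonov term is dropped. In this section, $P$ denotes either a set $P_{n,s}$ with $n\le\sigma$ and $s>0$, or a box of time windows, in which case $n=\sigma$. Genericity will only concern $\psi$ or $\omega$. The desired state is chosen afterwards and may be the worst possible one.

### 5.1 Regular data

Active dwell time constraints tie switching points together in groups. For $t\in P$ and a family $\mathcal G$ of disjoint nonempty subsets of $\{1,\dots,n-1\}$, let $M_{\mathcal G}(t)$ be the symmetric matrix with zero diagonal and the entries

$$\sum_{i\in g,\ j\in g'}(-1)^{i+j}k(t_i,t_j)\qquad(g,g'\in\mathcal G,\ g\ne g').$$

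The index $n$ is left out because $k(\cdot,T)=0$. We call $(\psi,\omega)$ *regular* for $P$ if

$$\dim\ker\big(M_{\mathcal G}(t)+\operatorname{Diag}(d)\big)\le2\sqrt\sigma\qquad\text{for all }t\in P,\ \mathcal G,\text{ and }d\in\mathbb R^{\mathcal G}.$$

The density proof below follows Shapiro's argument [14] for Ledermann's bound. What has to be checked is that the data can move the entries $k(t_i,t_j)$ independently.

**Lemma 5.1.**

*(a) Let $\psi$ satisfy (A1) and $P=P_{n,s}$ with $s>0$. Then $(\psi,\omega)$ is regular for an open dense set of weights $\omega\in\mathcal W$, in the $C^\infty$ topology.*

*(b) Let $\omega\equiv1$ and let $P$ be a box of nonresonant time windows. Then $(\psi,\omega)$ is regular for an open dense set of functions $\psi\in L^2(\Omega)$.*

*Proof.* For openness, consider a convergent sequence of irregular data. The kernels $k$ converge uniformly. After passing to a subsequence, the violating families $\mathcal G$ agree, the points $t$ converge, and the vectors $d$ converge in $[-\infty,\infty]^{\mathcal G}$. We may also assume that orthonormal systems of $\lfloor2\sqrt\sigma\rfloor+1$ null vectors converge. The limit vectors vanish in all coordinates where the limit of $d$ is infinite. Deleting these groups from $\mathcal G$ shows that the limit data are irregular.

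For density, we first claim that, for each $t\in P$, the entries $k(t_i,t_j)$ with $i<j<n$ are linearly independent functions of the varying data. Suppose that a nontrivial combination with coefficients $\nu_{ij}$ vanishes identically.

In case (a), the entries are linear in $\omega$, and (1) gives

$$\sum_{i<j}\nu_{ij}\,\chi_{\{\tau>t_j\}}\,\rho(2\tau-t_i-t_j)=0\qquad\text{for almost all }\tau\in(0,T).$$

Take the smallest $j$ with some $\nu_{ij}\ne0$ and restrict $\tau$ to $(t_j,t_{j+1})$. The uniqueness of Dirichlet series yields $\sum_i\nu_{ij}e^{\lambda_lt_i}=0$ for all $l$. This is impossible for $\lambda_l\to\infty$.

In case (b), we may assume (A1), since it holds on a dense set. The entries are linear in the numbers $\psi_l^2$, which we vary by rescaling components of $\psi$. By (2),

$$\sum_{i<j}\nu_{ij}\big(e^{-\lambda_l(t_j-t_i)}-e^{-\lambda_l(2T-t_i-t_j)}\big)=0\qquad\text{for all }l.$$

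Among the pairs with $\nu_{ij}\ne0$, exactly one minimizes $t_j-t_i$. Since $2T-t_i-t_j>t_j-t_i$ for all pairs, its first exponential dominates for $l\to\infty$. This contradiction proves the claim.

By compactness of $P$, there is thus a family of perturbations of the data, parametrized by $\theta$ in a small ball of some $\mathbb R^p$, such that $\theta\mapsto(k(t_i,t_j))_{i<j<n}$ is a submersion for all $t$ in a neighborhood of $P$. For each $\mathcal G$, the map

$$(\theta,t,d)\mapsto M_{\mathcal G}(t)+\operatorname{Diag}(d)$$

is then a smooth submersion into the symmetric matrices. The matrices with a kernel of dimension $\nu>2\sqrt\sigma$ form a manifold of codimension $\nu(\nu+1)/2>2\sigma$. As $(t,d)$ has at most $2\sigma$ components, the preimage has dimension less than $p$, and its projection to $\theta$ is a null set. Almost every $\theta$ therefore gives regular data. ∎

**Lemma 5.2.** *Let $(\psi,\omega)$ be regular for $P$, and fix $R,C_1>0$. For $0<h\le T$, the set*

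$$Z:=\{t\in P:F(t)\le\min\nolimits_PF+C_1h^2\}$$

*can be covered by $O(h^{-2\sqrt\sigma-1})$ balls of radius $h$, uniformly for $y_{\rm d}\in Y_R$.*

*Proof.* Each inequality defining $P$ bounds some $t_i$ or some $t_{i+1}-t_i$. We split $Z$ according to which inequalities have slack at most $h$, and consider one such part. Let $L$ be the subspace on which the linear parts of these inequalities vanish, and let $\Pi$ be the orthogonal projection onto $L$.

For $t$ in this part and any unit vector $v\in L$, both points $t\pm\frac h2v$ belong to $P$. By Taylor expansion and the bound on the slacks, any two points $t,t'$ of the part satisfy

$$|\Pi\nabla F(t)|\le Ch,\qquad|(t-t')-\Pi(t-t')|\le Ch. \tag{14}$$

The space $L$ is spanned by the indicator vectors of disjoint groups of indices. Consider any symmetric matrix with the off-diagonal entries (4) for some $t\in P$. In this basis, its quadratic form on $\{v\in L:v_n=0\}$ has a matrix $M_{\mathcal G}(t)+\operatorname{Diag}(d)$. Its form on $L$ thus has a kernel of dimension at most $\nu:=\lfloor2\sqrt\sigma\rfloor+1$.

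By Lemma 2.1 and compactness, there is $\vartheta>0$ such that at most $\nu$ eigenvalues of $\Pi\nabla^2F(t)|_L$ have modulus less than $2\vartheta$, for all $t\in P$ and $y_{\rm d}\in Y_R$. Again by Lemma 2.1, we can split $P$ into a bounded number of convex pieces, on each of which $\nabla^2F$ stays within distance $\vartheta$ of one of its values $H_0$. Let $L_0\subseteq L$ be spanned by the eigenvectors of $\Pi H_0|_L$ with eigenvalues of modulus less than $2\vartheta$.

Now let $t,t'$ belong to the same part and the same piece, and assume that their projections to $L_0$ have distance at most $h$. By (14), we have $t-t'=v+O(h)$ with $v\in L\cap L_0^\perp$, and

$$Ch\ge|\Pi(\nabla F(t)-\nabla F(t'))|\ge|\Pi H_0(t-t')|-\vartheta|t-t'|\ge\vartheta|v|-Ch .$$

Hence $|t-t'|=O(h)$. Since $\dim L_0\le\nu$, the claim follows. ∎

### 5.2 Branch-and-bound without Tikhonov term

It remains to turn this covering bound into a bound on the tree, in the manner of [7, 13]. The branching consists of pointwise fixings as in [4], with the time points chosen by bisection.

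**Theorem 5.3.** *Let $D$ be given by time windows or by $D=D(\sigma,s)$ with $s>0$, and let $(\psi,\omega)$ be regular for all polytopes defining $D$. For $\alpha=0$, branch-and-bound with pointwise fixings and convex hull bounds finds an $\varepsilon$-optimal control and an $\varepsilon$-certificate using*

$$O\big(\varepsilon^{-\sqrt\sigma-1/2}\big)$$

*nodes, uniformly for $y_{\rm d}\in Y_R$. Under (A2), for rational $s$ and inputs as in Section 4.3, the time per node is bounded by a polynomial in $\ell+1/\varepsilon$ whose degree does not depend on $\sigma$.*

*Proof.* We process the tree in levels with mesh sizes $h=2^{-j}T$, starting with a fixed $h$ below the minimal distance between two switching points. A node at level $h$ is a nonempty set of all $u\in D$ with prescribed values at $0,h,\dots,T-h$.

Each cell $((i-1)h,ih]$ contains at most one switching point. All controls in a node therefore agree outside at most $\sigma+1$ cells, namely the last cell and those with different values at their ends. Branching at the midpoints of these cells leads to the next level and creates a bounded number of nodes.

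Choose any $u^0$ in a node, and let $\bar J$ be the linearization of $J$ at $u^0$. Then $\bar J\le J$ everywhere, and all $u$ in the node satisfy

$$J(u)-\bar J(u)=\tfrac12\|S(u-u^0)\|^2\le C\|u-u^0\|^2_{L^1(0,T)}\le Ch^2.$$

Let $u^1$ minimize $\bar J$ over the node up to an error $h^2$. Then $\bar J(u^1)-h^2$ is a dual bound that is valid for the convex hull of the node. It differs from the primal bound $J(u^1)$ by at most $C_1h^2$, and the exact convex hull bound is at least as good.

After evaluating a level, we prune all nodes whose dual bound is at least $PB-\varepsilon$, where $PB$ is the best primal bound. No node survives once $C_1h^2\le\varepsilon$. An optimal control belongs either to a node pruned earlier or to a current node, so that $PB\le J^*+\max\{\varepsilon,C_1h^2\}$. Every surviving node therefore satisfies $J(u^1)\le J^*+2C_1h^2$.

The node containing $u_t$ is determined by the numbers $\lceil t_i/h\rceil$. By Lemma 5.2, only $O(h^{-2\sqrt\sigma-1})$ nodes survive at level $h$. Summation over the levels gives the stated bound.

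For the running time, note that $\bar J(u_t)$ is a sum of Lipschitz functions of the individual $t_i$. Up to an irrelevant constant, these functions and $J$ can be evaluated by quadrature, and the errors can be absorbed into $C_1h^2$. Choose a grid with mesh size $\Theta(h^2)$ that divides $h$ and either $s$ or the window bounds. Rounding all switching points up to this grid preserves both feasibility and the node. Testing a node for emptiness and finding $u^0$ and $u^1$ thus reduce to shortest path problems in an acyclic graph with $O(\sigma h^{-2})$ vertices. ∎

Let $\operatorname{ex}(D)$ be the infimum of all $a$ such that every $y_{\rm d}\in C^{1/2}([0,T];L^2(\Omega))$ admits $\varepsilon$-certificates of size $O(\varepsilon^{-a})$, where $\alpha\ge0$ may be chosen freely.

**Corollary 5.4.** *For all $\sigma\ge4$, we have*

$$\tfrac16\big\lfloor\tfrac12\sqrt\sigma\big\rfloor\ \le\ \sup_D\operatorname{ex}(D)\ \le\ \sqrt\sigma+\tfrac12$$

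*in each of the following cases:*

*(a) $\psi$ satisfies (A1), $\omega$ belongs to a residual subset of $\mathcal W$ depending on $\psi$, and $D$ ranges over the sets $D(\sigma,s)$ with $s>0$;*

*(b) $\omega\equiv1$, $\psi$ belongs to a residual subset of $L^2(\Omega)$, and $D$ ranges over the nonresonant time windows.*

*Proof.* Intersect the open dense sets of Lemma 5.1 over all $\sigma$ and $n$, and over all rational $s$ or all nonresonant windows, respectively. Regularity for $s$ implies regularity for larger dwell times, and (A1) holds on a residual set. Now apply Theorems 4.2 and 5.3. ∎

The two bounds on the running time also apply to common data. Let $\psi$ and $\omega\equiv1$ satisfy (A1) and (A2). Fix a large $\sigma$ and a rational $s>0$ such that $D(\sigma,s)$ satisfies (D). By Lemma 5.1, there are regular weights arbitrarily close to one that are polynomials with rational coefficients, and Theorem 3.3 persists for them with the same $\bar t$. For these data, under ETH, the algorithm of Theorem 5.3 is optimal among all deterministic algorithms up to a constant factor in the exponent.

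We have not proved the upper bound for dwell time constraints with the particular weight $\omega\equiv1$. Coinciding differences $t_j-t_i$ can then make the entries $k(t_i,t_j)$ linearly dependent as functions of $\psi$, so the proof of Lemma 5.1 does not apply. We also claim no such upper bound for $D(\sigma)$, where switching points may merge. The lower bounds hold in both cases.

## A Linear equations with lists

We prove Lemma 4.3. Grouping clauses and packing several conditions into the digits of one equation are standard techniques; see [10] for a related reduction. Marx's theorem on sparse constraint systems [12] would give the lemma with a logarithmic loss in the exponent. We avoid this loss by comparing the rows and columns of a matrix through a Vandermonde system.

*Proof of Lemma 4.3.* Let $m\ge3$ and $g:=\lfloor m/3\rfloor\ge m/5$. Consider a 3-CNF formula with $n$ clauses, and split the clauses into groups $a=0,\dots,g-1$ of size at most $\lceil n/g\rceil$. The *type* of a variable is the set of groups in which it occurs. We distribute the variables of each type as evenly as possible among classes $b=0,\dots,g-1$. The set $V_{ab}$ of variables of class $b$ occurring in group $a$ then has at most

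$$\nu:=\big\lceil 3\lceil n/g\rceil/g\big\rceil+2^g$$

elements. We encode its truth assignments by integers in $[0,2^\nu)$.

The formula is satisfiable if and only if there are $g\times g$ matrices $X$ and $Y$ of such integers with the following properties:

- Each row $a$ of $X$ encodes an assignment satisfying the clauses of group $a$.
- Each column $b$ of $Y$ encodes the restrictions of a single assignment of class $b$.
- $X=Y$.

For $c=1,\dots,g$ and $j=0,\dots,2g-1$, put

$$p_{cj}:=\sum_{a+b=j}c^aX_{ab},\qquad q_{cj}:=\sum_{a+b=j}c^{g-b}Y_{ab}.$$

Then $c^gp_{cj}-c^jq_{cj}=c^g\sum_{a+b=j}c^a(X_{ab}-Y_{ab})$. The last sum is a polynomial in $c$ of degree less than $g$. Hence $X=Y$ if and only if

$$c^gp_{cj}=c^jq_{cj}\qquad\text{for all }c\text{ and }j. \tag{15}$$

All $p_{cj}$ and $q_{cj}$ are smaller than $Z:=2^\nu g^{g+1}$. We introduce the variables $\xi_a:=\sum_bX_{ab}Z^b$ and $\xi'_b:=\sum_aY_{ab}Z^a$, with lists expressing the first two properties. We add variables $\xi''_c$ and the $g$ equations

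$$\xi''_c=\sum_ac^aZ^a\xi_a+Z^{2g}\sum_bc^{g-b}Z^b\xi'_b\qquad(c=1,\dots,g).$$

In base $Z$, the right-hand side has the digits $p_{c0},\dots,p_{c,2g-1},q_{c0},\dots,q_{c,2g-1}$. As the list of $\xi''_c$, we take all numbers in $[0,Z^{4g})$ whose digits satisfy (15) for this $c$.

After adding zero rows and variables with the list $\{0\}$, we obtain an equivalent instance of LIST($m$) with

$$N:=Z^{4g}=O(2^{12n/g})=O(2^{60n/m}),$$

where the constants depend on $m$. It can be constructed in time $O(N^2)$. If $c_0m\ge2$, an algorithm with running time $O(N^{c_0m})$ would decide satisfiability in time $O(2^{60c_0n})$. For $c_0:=\delta/60$, this contradicts ETH. ∎

## References

[1] C. Buchheim, *Extended formulations for binary optimal control problems*, Math. Program. 213 (2025), 1039–1062.

[2] C. Buchheim, A. Grütering, and C. Meyer, *Parabolic optimal control problems with combinatorial switching constraints, Part I: Convex relaxations*, arXiv:2203.07121.

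[3] C. Buchheim, A. Grütering, and C. Meyer, *Parabolic optimal control problems with combinatorial switching constraints, Part II: Outer approximation algorithm*, arXiv:2204.07008.

[4] C. Buchheim, A. Grütering, and C. Meyer, *Parabolic optimal control problems with combinatorial switching constraints, Part III: Branch-and-bound algorithm*, arXiv:2401.10018.

[5] Y. Colin de Verdière, *Sur une hypothèse de transversalité d'Arnold*, Comment. Math. Helv. 63 (1988), 184–193.

[6] S. S. Dey, Y. Dubey, and M. Molinaro, *Lower bounds on the size of general branch-and-bound trees*, Math. Program. 198 (2023), 539–559.

[7] K. Du and R. B. Kearfott, *The cluster problem in multivariate global optimization*, J. Global Optim. 5 (1994), 253–265.

[8] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci. 63 (2001), 512–530.

[9] R. Kannan and P. I. Barton, *The cluster problem in constrained global optimization*, J. Global Optim. 69 (2017), 629–676.

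[10] D. Knop, M. Pilipczuk, and M. Wrochna, *Tight complexity lower bounds for integer linear programming with few constraints*, arXiv:1811.01296.

[11] W. Ledermann, *On the rank of the reduced correlational matrix in multiple-factor analysis*, Psychometrika 2 (1937), 85–93.

[12] D. Marx, *Can you beat treewidth?*, Theory Comput. 6 (2010), 85–112.

[13] R. Munos, *Optimistic optimization of a deterministic function without the knowledge of its smoothness*, Advances in Neural Information Processing Systems 24, 2011.

[14] A. Shapiro, *Rank-reducibility of a symmetric matrix and sampling theory of minimum trace factor analysis*, Psychometrika 47 (1982), 187–199.

[15] A. Wechsung, S. D. Schaber, and P. I. Barton, *The cluster problem revisited*, J. Global Optim. 58 (2014), 429–438.
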